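# Horizon-Free and Nearly Minimax Regret for Contextual Unsupervised Sequential Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual unsupervised sequential selection (USS), a learner chooses for each context where to stop in a cascade of $K$ costly classifiers, and it never sees a label. Verma et al. (2020a) gave an $O(\log T)$ regret bound for this problem. They assume weak dominance with margin $\xi$, a $d$-dimensional logistic model of pairwise disagreement, and IID contexts with well-conditioned features. We give an algorithm whose regret, with probability $1-\delta$, stays bounded over an infinite horizon, for any fixed sequence of contexts. The algorithm does not know $\xi$. For small $\xi$ and $\delta$, its regret is of order
$$K_\kappa\log K_\kappa\cdot\frac{d\log(1/\xi)}{\xi^2}\Big(\min\{d,\log T\}+\log\frac1\delta\Big),$$
where $K_\kappa=\min\{K,1+1/\kappa\}$ and $\kappa$ is a lower bound on the slope of the link function. In this regime we prove a lower bound that matches up to the factor $\log K_\kappa$. Although the model has a separate parameter for every pair of arms, the leading term is nearly linear in the number of arms. This is achieved by using the side observations of the cascade as control variates.

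## 1 Introduction

A clinic or a screening station usually runs its cheap tests first and its expensive tests only when needed. The right place to stop depends on the individual case, and the true state of that case is often never revealed. The operator can see only whether the tests agree. Hanawal et al. (2017) and Verma et al. (2019, 2020b) showed that this is enough to learn the best stopping point under a condition called weak dominance.

Verma et al. (2020a) introduced the contextual version of the problem and the algorithm USS-PD. In terms of the smallest margin $\xi$, their Theorem 2 states that, with probability $1-2\delta$, the regret is of order at most
$$R_{\max}\left[\frac{K\,(d\log T+\log(K/\delta))}{\lambda_\Sigma\,\kappa^2\,\xi^2}+\frac{K\,(d+\log(K/\delta))}{\lambda_\Sigma^2}\right].\tag{1}$$
Here $R_{\max}$ is the largest regret in one round, and $\lambda_\Sigma$ is a lower bound on the eigenvalues of the second-moment matrices of the features. Since $\lambda_\Sigma\le 1/d$, the bound is at least of order $R_{\max}Kd^2\log T/(\kappa\xi)^2$. The result also appears in Verma (2022). We know of no later improvement and of no regret lower bound for this model.

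We improve (1) in four ways (Theorem 1).

- The regret is bounded uniformly in $T$.
- The contexts are arbitrary, and no eigenvalue condition is needed.
- In the leading term, $1/(\lambda_\Sigma\kappa^2)$ is replaced by $d$ times a logarithm that does not involve $T$, and $d\log T$ is replaced by $\min\{d,\log T\}$ plus that logarithm.
- In the leading term, $K$ is replaced by $K_\kappa\log K_\kappa$, which stays bounded as the cascade grows.

Theorem 2 shows that, for small margins, the new bound is optimal up to $O(\log K_\kappa)$. In particular, both $\min\{d,\log T\}$ and $\log(1/\xi)$ are necessary.

The main difficulty is the number of parameters. With arbitrary contexts, different pairs of arms can become uncertain at different times, so estimating each pair separately leads to a bound quadratic in the number of arms. However, weak dominance forces the arms just after the optimal arm to agree with it most of the time. Their disagreements with a later arm are therefore strongly correlated, and joint estimation cancels much of the noise. We measure this gain with a cost-weighted potential built from marginal covariance matrices (Lemma 3). Verma et al. (2020a) had proposed the use of side observations as future work.

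**Related Work.** *Partial monitoring.* With two arms, the feedback in USS is one-sided, as in apple tasting (Helmbold et al., 2000). Contextual apple tasting and partial monitoring are studied by Bartók and Szepesvári (2012), Grant and Leslie (2021), and Balagopalan et al. (2026). In USS, the feedback does not determine the differences between losses, and a wrong decision can cost a constant even when its margin is tiny.

*Linear and logistic bandits.* Several of our tools come from this literature. Dividing rounds into levels to obtain independent samples is due to Auer (2002). He et al. (2021) use infinitely many levels of bounded size to remove the horizon. Bae and Lee (2026) split each level into a pilot sample and a sample for a one-step correction, which removes eigenvalue assumptions for logistic bandits. Our levels have the same two-part form. Our pilot analysis uses self-concordance (Bach, 2010) under a small-leverage condition as in Jun et al. (2021). We enforce that condition by a peeling rule similar to the outlier removal of Dunagan and Vempala (2004). Log-determinant potentials are standard (Abbasi-Yadkori et al., 2011). What we add is the reduction to $K_\kappa$ arms, the joint estimator, the counting arguments of Lemmas 2 and 3, and the lower bound.

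## 2 Problem Setting

There are $K\ge2$ ordered arms with known costs $c_i\ge0$. Write $C_i=c_1+\dots+c_i$. The contexts $x_1,x_2,\dots$ form an arbitrary sequence that is fixed in advance and unknown to the learner. IID contexts are covered by conditioning on the sequence.

In round $t$, a binary vector $(Y_t,Y_t^1,\dots,Y_t^K)$ is drawn independently of the past, from a law that depends on $x_t$. The learner sees $x_t$, chooses an arm $I_t$, and observes $Y_t^1,\dots,Y_t^{I_t}$. The label $Y_t$ stays hidden.

Let $\gamma_i(x_t)=\mathbb P\{Y_t^i\ne Y_t\}$. The optimal arm $i_t^\star$ is the largest minimizer of $\gamma_i(x_t)+C_i$, and the regret is
$$\mathfrak R_T=\sum_{t=1}^T\big(\gamma_{I_t}(x_t)+C_{I_t}-\gamma_{i_t^\star}(x_t)-C_{i_t^\star}\big).$$

### 2.1 Contextual Weak Dominance

Let $p_{ij}^{(t)}=\mathbb P\{Y_t^i\ne Y_t^j\}$. These probabilities satisfy the triangle inequality.

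**Definition 1** (Verma et al., 2020a). An instance satisfies *contextual weak dominance* (CWD) with margin $\xi\in(0,1]$ if
$$C_j-C_{i_t^\star}-p^{(t)}_{i_t^\star j}\ge\xi\qquad\text{for all } t \text{ and all } j>i_t^\star.$$

### 2.2 Selection Criteria for the Optimal Arm

Our learner keeps an upper bound $h$ on the optimal arm and lowers it as its estimates improve. Given numbers $u_{ij}\in\mathbb R\cup\{\infty\}$, define
$$\mathrm{Retreat}(h,u)=\min\{i\le h:\ u_{ij}<C_j-C_i\text{ for all } j \text{ with } i<j\le h\}.$$
The set on the right always contains $h$.

**Lemma 1.** *Assume CWD with margin $\xi$. Suppose $h\ge i_t^\star$ and $u_{ij}\ge p_{ij}^{(t)}$ for all $i<j\le h$. Then $\mathrm{Retreat}(h,u)\ge i_t^\star$. Equality holds if also $u_{i_t^\star j}<p^{(t)}_{i_t^\star j}+\xi$ for all $i_t^\star<j\le h$. The same is true if all indices are restricted to a set of arms containing $i_t^\star$.*

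All proofs are in the appendices.

## 3 Parameterization and Estimation of Disagreement Probabilities

Let $\mu(z)=1/(1+e^{-z})$, and write $\|y\|_A^2=y^\top Ay$.

**Assumption 1.** There are known maps $\Phi_{ij}$ into $\mathbb R^d$, known constants $S\ge1$ and $\kappa\in(0,1/4]$, and unknown vectors $\theta_{ij}^\star$ such that, for all $i<j$ and all $t$,
$$p_{ij}^{(t)}=\mu(\Phi_{ij}(x_t)^\top\theta_{ij}^\star),\qquad\|\Phi_{ij}(x_t)\|\le1,\qquad\|\theta_{ij}^\star\|\le S,\qquad\dot\mu(\Phi_{ij}(x_t)^\top\theta_{ij}^\star)\ge\kappa .$$

The norm bound adds no restriction in the setting of Verma et al. (2020a). Since $\dot\mu(z)\le e^{-|z|}$, their eigenvalue assumption gives $\lambda_\Sigma\|\theta_{ij}^\star\|^2\le\log^2(1/\kappa)$. One may therefore take $S=\log(1/\kappa)/\sqrt{\lambda_\Sigma}$. Our bounds depend on $S$ only through a logarithm.

**Candidate arms.** An optimal arm $i$ satisfies $C_i-C_1\le\gamma_1-\gamma_i\le1$. If $i<K$, then CWD also gives $c_{i+1}>p_{i,i+1}\ge\kappa$. Call an arm a *candidate* if $C_i-C_1\le 1$ and either $i=K$ or $c_{i+1}>\kappa$. The cumulative costs of distinct candidates differ by more than $\kappa$, so their number $k$ satisfies
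$$k\le K_\kappa:=\min\{K,\,1+1/\kappa\}.$$
In the algorithm and its analysis we use only candidates. We relabel them $1,\dots,k$ and keep their cumulative costs. We assume $k\ge2$, since otherwise there is nothing to learn. Playing a candidate incurs regret at most $2$.

**Cores.** Fix a pair $(i,j)$ and a number $n\ge2$, and write $\phi_s=\Phi_{ij}(x_s)$. For a finite set $A$ of rounds, let
$$U(A)=S^{-2}I+\sum_{s\in A}\phi_s\phi_s^\top .$$
Call $A$ *dense* if $\|\phi_s\|^2_{U(A)^{-1}}\le1/n$ for every $s\in A$. A union of dense sets is dense. Hence every sample has a largest dense subset, which we call its *core*. The core is found by repeatedly deleting a round that violates the inequality. It can only grow when the sample grows.

**Lemma 2.** *Start from an empty sample. Suppose a round $t$ is added only when $\|\phi_t\|^2_{U(A)^{-1}}>1/n$, where $A$ is the current core. Then the sample never has more than $4nd\log(1+2nS^2)$ elements.*

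**Levels.** Put $M=\lceil\log_2(2k)\rceil\le k$. Level $\ell\ge1$ uses the parameters
$$n_\ell=2^\ell,\qquad \Lambda_\ell=\log(kSn_\ell),\qquad N_\ell=220k^2dn_\ell\Lambda_\ell,\qquad L_\ell=\log(k^2N_\ell2^\ell/\delta),$$
$$\Gamma_\ell=2d+L_\ell,\qquad \varepsilon_\ell=24\sqrt{\frac{\Gamma_\ell}{\kappa n_\ell}},\qquad \tau_\ell=\frac{M}{kn_\ell},\qquad \beta_{t,\ell}=2\min\{d,\log t\}+L_\ell .$$
Each level has its own data: a *pilot sample* for each pair $i<j$, and a *joint sample* for each arm $j\ge2$. We omit the index $\ell$ when the level is fixed.

**Pilot estimates.** Let $A$ be the core of the pilot sample of $(i,j)$, with $n=n_\ell$, and put $U_{ij}=U(A)$. Let $\hat\theta_{ij}$ minimize
$$\sum_{s\in A}\Big[\log(1+e^{\phi_s^\top\theta})-\mathbf 1\{Y_s^i\ne Y_s^j\}\,\phi_s^\top\theta\Big]+\frac{\kappa}{2S^2}\|\theta\|^2.\tag{2}$$
In round $t$, set $\hat z_{ij}=\Phi_{ij}(x_t)^\top\hat\theta_{ij}$ and $\hat p_{ij}=\hat p_{ji}=\mu(\hat z_{ij})$. Set $\hat p_{ii}=0$.

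**Joint estimates.** Fix $j$, and let $\theta^\star$ and $\hat\theta$ be the stacked vectors $(\theta^\star_{aj})_{a<j}$ and $(\hat\theta_{aj})_{a<j}$. Let $D_t$ have entries $\mathbf 1\{Y_t^a\ne Y_t^j\}$ for $a<j$. We linearize its mean at the pilot estimates of round $t$, obtaining $o_t+J_t\theta^\star$, where
$$(o_t)_a=\hat p_{aj}-\dot\mu(\hat z_{aj})\hat z_{aj},\qquad (J_t\theta)_a=\dot\mu(\hat z_{aj})\,\Phi_{aj}(x_t)^\top\theta_{aj}.$$
Because the outputs are binary, pairwise disagreements determine the second moments of $D_t$:
$$\mathbb E[(D_t)_a(D_t)_b]=\tfrac12\big(p^{(t)}_{aj}+p^{(t)}_{bj}-p^{(t)}_{ab}\big).\tag{3}$$
Accordingly, define the matrix
$$(\Sigma_t)_{ab}=\tfrac12(\hat p_{aj}+\hat p_{bj}-\hat p_{ab})+\tfrac1k\mathbf 1\{a=b\}.$$
A round $s$ in the joint sample of $j$ is stored together with its own $(o_s,J_s,\Sigma_s,D_s)$. Put $\alpha=1/(k\varepsilon^2n)$, and let $V_0=\alpha\,\mathrm{diag}(U_{aj})_{a<j}$ be formed from the current pilot matrices. With sums over the joint sample, define
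$$V=V_0+\sum_sJ_s^\top\Sigma_s^{-1}J_s,\qquad \tilde\theta=V^{-1}\Big(V_0\hat\theta+\sum_sJ_s^\top\Sigma_s^{-1}(D_s-o_s)\Big).$$
The joint estimate in round $t$, its variance proxy, and its confidence width are
$$\tilde p_{ij}=(o_t+J_t\tilde\theta)_i,\qquad \sigma_{ij}^2=(J_tV^{-1}J_t^\top)_{ii},$$
$$w_{t,\ell}=4\sqrt{\tau\beta_{t,\ell}}+k^2\varepsilon\beta_{t,\ell}\sqrt\tau+2k\varepsilon^2\sqrt{Md\Lambda_\ell}.$$

## 4 Algorithm for Contextual USS: USS-JD

The algorithm requests joint data for a pair $(i,j)$ only if the pilot estimates are consistent with $i$ being optimal, in the following sense.

**Definition 2.** For $a\ge i$, let $r_a=C_a-C_i+(a-i)/k$. The pair $(i,j)$ is *eligible* if $\hat p_{ab}\le r_a+r_b$ for all $i\le a<b\le j$, and the matrix $\Sigma_t$ of arm $j$ satisfies $\Sigma_t\succeq I/(2k)$.

> **USS-JD** (Contextual USS using Joint Disagreements)
>
> **Input:** $\delta\in(0,1)$, $S$, $\kappa$. All samples start empty.
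>
> In round $t$, receive $x_t$ and set $h=k$. For $\ell=1,\dots,t$, skipping levels with $\varepsilon_\ell>1$, run two stages.
>
> 1. **Pilot stage.** If some pair $i<j\le h$ has $\|\Phi_{ij}(x_t)\|^2_{U_{ij}^{-1}}>1/n_\ell$, play $h$, store $t$ in the pilot sample of the first such pair, and end the round. Otherwise set $h\leftarrow\mathrm{Retreat}(h,u)$ with $u_{ij}=\hat p_{ij}+\varepsilon_\ell/4$.
>
> 2. **Joint stage** (run only if $\varepsilon_\ell\le1/k^2$). If some eligible pair $i<j\le h$ has $\sigma_{ij}^2>\tau_\ell$, take the first such pair, play $h$, store $t$ in the joint sample of $j$, and end the round. Otherwise set $h\leftarrow\mathrm{Retreat}(h,u)$, with $u_{ij}=\tilde p_{ij}+w_{t,\ell}$ for eligible pairs and $u_{ij}=\infty$ for the others.
>
> If the loop finishes, play $h$ and store nothing.

**Remark 1.** USS-PD scans the cascade forward. It can pass arm $i$ because of a pair $(i,j)$ and then stop before $j$, gaining no data on that pair. USS-JD examines only pairs with $j\le h$, so it always observes the pair that ends the round.

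### 4.1 Regret Analysis of USS-JD

The first lemma shows that the joint sample of arm $j$ is about as large as the pilot samples of all pairs $(a,j)$ together. Its variance threshold $\tau_\ell$ is nevertheless smaller than the pilot threshold $1/n_\ell$ by a factor of $k/M$.

**Lemma 3** (Sample Sizes). *On every run, each joint sample of level $\ell$ has at most $216kdn_\ell\Lambda_\ell$ elements. At most $N_\ell$ rounds are stored at level $\ell$ in total.*

**Lemma 4** (Confidence Bounds). *Under Assumption 1, with probability at least $1-\delta$, the following hold at every call to* Retreat.

*(a) In a pilot stage, $|\hat p_{ij}-p_{ij}^{(t)}|\le\varepsilon_\ell/4$ for all $i<j\le h$.*

*(b) In a joint stage, $|\tilde p_{ij}-p_{ij}^{(t)}|\le w_{t,\ell}$ for all eligible $i<j\le h$. Moreover, $\Sigma_t\succeq I/(2k)$ for every $2\le j\le h$.*

To state the main result, put
$$\Lambda=\log\Big(\frac{dS}{\kappa\xi}\log\frac e\delta\Big),\qquad \beta_T=\min\{d,\log T\}+\log\frac1\delta+\Lambda,\qquad \bar\beta=d+\log\frac1\delta+\Lambda .$$

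**Theorem 1** (Regret Upper Bound). *Suppose Assumption 1 holds and CWD holds with margin $\xi$. With probability at least $1-\delta$, simultaneously for all $T$, the number of rounds $t\le T$ in which USS-JD plays $I_t\ne i_t^\star$ is at most*
$$C\,d\Lambda\,\min\left\{\frac{K_\kappa\log K_\kappa\;\beta_T}{\xi^2}+\frac{K_\kappa^4\,\bar\beta^2}{\kappa\,\xi},\ \ \frac{K_\kappa^2\,\bar\beta}{\kappa\,\xi^2}\right\},\tag{4}$$
*where $C$ is a universal constant. Hence $\mathfrak R_T$ is at most $\min\{2,R_{\max}\}$ times (4).*

Since $\beta_T\le\bar\beta$, both expressions in (4) are bounded in $T$. For a fixed instance and fixed $\delta$, the ratio of our bound to (1) therefore tends to zero.

The second expression gives a comparison at every horizon. We have $dK_\kappa^2/\kappa\le2K/(\lambda_\Sigma\kappa^2)$, so our bound never exceeds (1) by more than a logarithmic factor independent of $T$.

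The first expression is the sharp one. Consider the small-margin regime
$$\max\{d,\ S,\ 1/\kappa,\ \log(1/\delta)\}\le\xi^{-1/8},\qquad\delta\le\xi,\tag{5}$$
and define
$$\mathcal R^\star_T=\frac{K_\kappa\,d\log(1/\xi)}{\xi^2}\Big(\min\{d,\log T\}+\log\frac1\delta\Big).$$

**Corollary 1.** *Under the conditions of Theorem 1 and (5), with probability at least $1-\delta$, we have $\mathfrak R_T=O(\mathcal R_T^\star\log K_\kappa)$ for all $T$.*

## 5 Lower Bound

**Theorem 2** (Regret Lower Bound). *There are universal constants $c,\xi_0>0$ with the following property. Suppose that (5) holds, that $K,d\ge2$, and that*
$$\kappa\le1/32,\qquad S\ge4\log(1/\kappa),\qquad \xi\le\xi_0,\qquad T\ge\xi^{-10}.$$
*Consider any policy, even one that knows all these parameters.*

*(a) There is an instance satisfying Assumption 1 and CWD with margin $\xi$ on which*
$$\mathbb P\{\mathfrak R_T>c\,\mathcal R_T^\star\}>\delta .$$

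*(b) There is such an instance with IID contexts and $\lambda_\Sigma>0$ on which*
$$\mathbb P\{\mathfrak R_T>cK_\kappa d\log(1/\delta)/\xi^2\}>\delta .$$

The construction contains about $K_\kappa^2$ separate testing problems. Side observations make each of them easier by a factor of about $K_\kappa$. This is the same saving that the joint stage of USS-JD obtains.

## 6 Conclusion and Future Directions

Contextual USS admits bounded regret with high probability, without any assumption on the distribution of the contexts. In the regime of Theorem 2, the minimax regret at confidence $1-\delta$ lies between constant multiples of $\mathcal R^\star_T$ and $\mathcal R_T^\star\log K_\kappa$. For a fixed number of arms, this determines it up to a constant.

Three questions remain open. We do not know whether the factor $\log K_\kappa$ is needed. We have not optimized the term of order $1/\xi$ in (4), and we claim no optimality outside (5). For IID contexts, our lower bound lacks the factor $\log(1/\xi)$ and the term $\min\{d,\log T\}$.

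# Supplementary Material

We use the following standard facts.

**(F1) Bernstein's inequality** (Boucheron et al., 2013). Let $X_s$ be independent and centered, with $|X_s|\le b$ and total variance at most $v$. Then $\mathbb P\{\sum_s X_s>\sqrt{2vx}+bx/3\}\le e^{-x}$.

**(F2) Nets.** The unit sphere of a $d$-dimensional inner product space has a $1/2$-net with at most $5^d\le e^{2d}$ points. The norm of a linear functional is at most twice its maximum on this net.

**(F3)** If $a,b,y>0$ and $y\le a\log(1+by)$, then $y\le2a\log(1+ab)$. Indeed, $\log(1+x)\le\sqrt x$ gives $y\le a^2b$, which can be substituted back.

**(F4) Change of measure** (see Lattimore and Szepesvári, 2020). For laws $P,Q$ and an event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad \mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .$$

**(F5)** (Brascamp and Lieb, 1976.) A density proportional to $e^{-a\|g\|^2/2}f(g)$ on a convex set, with $f$ log-concave, has covariance at most $I/a$.

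## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Write $i^\star=i_t^\star$. For $i<i^\star$, optimality gives
$$C_{i^\star}-C_i\le\gamma_i(x_t)-\gamma_{i^\star}(x_t)\le p^{(t)}_{ii^\star}\le u_{ii^\star}.$$
Since $i^\star\le h$, arm $i$ fails the test that defines Retreat. Under the additional hypothesis, CWD gives $u_{i^\star j}<C_j-C_{i^\star}$ for all $i^\star<j\le h$, so $i^\star$ passes the test. ∎

### A.2 Proof of Lemma 2

Let $F(A)=\log\det U(A)$. Suppose a sample $\mathcal S$ has core $A$, and $A\subseteq B\subseteq\mathcal S$. We claim that
$$F(B)-F(A)\ge|B\setminus A|/n.\tag{6}$$
If $B\ne A$, then $B$ is not dense, so some $s\in B$ has $\|\phi_s\|^2_{U(B)^{-1}}>1/n$. This $s$ is not in $A$, because $U(B)\succeq U(A)$. Deleting it lowers $F$ by $-\log(1-\|\phi_s\|^2_{U(B)^{-1}})\ge1/n$. Induction proves (6).

Now suppose that adding $t$ changes the core from $A$ to $A'\ne A$, and let $m=|A'\setminus A|$. Then $t\in A'$, since otherwise $A'$ would be a dense subset of the old sample. Applying (6) to the old sample with $B=A'\setminus\{t\}$ gives $F(A')-F(A)\ge(m-1)/n$. The rule for adding $t$ gives $F(A')-F(A)\ge\log(1+1/n)\ge1/(2n)$. Together these imply $F(A')-F(A)\ge m/(2n)$.

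Sum over all changes of the core, and apply (6) once more with $B=\mathcal S$. For $N=|\mathcal S|$ this gives
$$\frac N{2n}\le F(\mathcal S)-F(\emptyset)\le d\log(1+S^2N/d),$$
where the last step is the AM–GM inequality for eigenvalues. Fact (F3) finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

By Lemma 2, each pilot sample has at most $8dn\Lambda_\ell$ elements. If the joint stage runs at this level, then $\varepsilon\le1/k^2$. This implies $n\ge576k^4$ and $\tau\le1/k$.

Fix $j$. Let $P=V^{-1}$, and let $P_{aa}$ be its $a$-th diagonal block of size $d\times d$. Define
$$\omega_a=C_{a+1}-C_a+\frac1k,\qquad \Psi=\sum_{a<j}\omega_a\log\det\Big(\frac{S^2}{\alpha}P_{aa}^{-1}\Big).$$
The weights satisfy $\sum_a\omega_a<2$. Initially $\Psi=0$. The matrix $V$ only increases, so $\Psi$ never decreases. We show that every round stored in the joint sample of $j$ raises $\Psi$ by at least $\tau/(18M)$.

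**Step 1: the gain in one block.** Suppose round $t$ is stored because of the eligible pair $(i,j)$. Write $J=J_t$, $\Sigma=\Sigma_t$, $W=JPJ^\top$ and $\sigma_a=\sqrt{W_{aa}}$, and put $\sigma_j=0$. Let $P'$ be the value of $P$ after the update. By the Woodbury identity,
$$W':=JP'J^\top=W-W(\Sigma+W)^{-1}W.$$
Let $g_a=\log(\det P_{aa}/\det P'_{aa})\ge0$.

Row $a$ of $J$ is supported on block $a$. Hence, if $\sigma_a>0$, the matrix $P_{aa}^{-1/2}P'_{aa}P_{aa}^{-1/2}$ has an eigenvalue at most $W'_{aa}/W_{aa}$. All its eigenvalues lie in $(0,1]$. By Cauchy–Schwarz, for every $v\ne0$,
$$g_a\ge1-\frac{W'_{aa}}{W_{aa}}=\frac{(W(\Sigma+W)^{-1}W)_{aa}}{\sigma_a^2}\ge\frac{(\mathbf e_a^\top Wv)^2}{\sigma_a^2\;v^\top(\Sigma+W)v}.$$

Suppose $a<b\le j$ and $\sigma_a>\sigma_b$. Take $v=\mathbf e_a-\mathbf e_b$, with the convention $\mathbf e_j=0$. Then
$$\mathbf e_a^\top Wv\ge\sigma_a(\sigma_a-\sigma_b),\qquad v^\top Wv\le4\sigma_a^2,\qquad v^\top\Sigma v\le\hat p_{ab}+2/k.$$
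Therefore
$$g_a\ge\frac{(\sigma_a-\sigma_b)^2}{\hat p_{ab}+2/k+4\sigma_a^2}.\tag{7}$$
The right side is increasing in $\sigma_a$ on $(\sigma_b,\infty)$.

**Step 2: summing along the cascade.** Let $r_a$ be as in Definition 2. For $i\le a<j$, assign to arm $a$ the interval $[r_a,r_{a+1})$, which has length $\omega_a$. Assign $[r_j,\infty)$ to arm $j$. Let $a(u)$ be the arm whose interval contains $u\ge0$. Define
$$Q_0=[0,1/k),\qquad Q_m=[2^{m-1}/k,\,2^m/k)\quad(1\le m\le M),$$
$$f_m=\min\Big\{\sqrt\tau,\ \min_{u\in Q_m}\sigma_{a(u)}\Big\}.$$
All of $Q_0$ belongs to arm $i$, and $\sigma_i>\sqrt\tau$, so $f_0=\sqrt\tau$. Since $r_j<2\le2^M/k$, we have $f_M=0$.

Suppose $f_m>f_{m+1}$. Then $f_{m+1}=\sigma_b$ for some $b=a(u')$ with $u'\in Q_{m+1}$. For any $u\in Q_m$, the arm $a=a(u)$ has $\sigma_a\ge f_m>\sigma_b$, and so $a<b$. Eligibility gives
$$\hat p_{ab}\le r_a+r_b\le u+u'\le3\cdot2^m/k.$$
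Apply (7), lower $\sigma_a$ to $f_m$, and use $f_m^2\le\tau\le1/k$. This gives
$$g_{a(u)}\ge\frac{k\,(f_m-f_{m+1})^2}{9\cdot2^m}\qquad\text{for all }u\in Q_m.$$
The interval $Q_m$ has length at least $2^{m-1}/k$. Integrating over $u$ and using Cauchy–Schwarz, we obtain
$$\sum_{a<j}\omega_ag_a\ge\frac1{18}\sum_{m=0}^{M-1}(f_m-f_{m+1})_+^2\ge\frac{\tau}{18M}=\frac1{18kn}.$$

**Step 3: the range of the potential.** Let $N$ be the size of the joint sample at some time. We may assume $N\ge8dn\Lambda_\ell$, so that $N$ also bounds the size of every pilot sample. We have $\Sigma_s^{-1}\preceq2kI$, $\dot\mu\le1/4$ and $1/\alpha\le kn$. Hence
$$\operatorname{tr}\Big(\frac{S^2}\alpha V_{aa}\Big)\le d+S^2N+\frac{k^2nS^2N}8\le d+k^2nS^2N.$$
The Schur complement formula gives $P_{aa}^{-1}\preceq V_{aa}$. Thus
$$\frac N{18kn}\le\Psi\le2d\log(1+k^2nS^2N/d).$$
By (F3), $N\le72kdn\log(1+36k^3n^2S^2)\le216kdn\Lambda_\ell$.

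There are fewer than $k^2/2$ pilot samples and fewer than $k$ joint samples. Their total size is at most $(4+216)k^2dn\Lambda_\ell=N_\ell$. ∎

### B.2 Proof of Lemma 4

**Step 1: independence.** Order the stages as the algorithm visits them. For each round and each stage, draw an independent copy of that round's output vector. If a round is stored at a stage, use that stage's copy as its feedback. The stage is chosen before the feedback is seen, so this construction does not change the law of the run.

Fix a stage and condition on all copies belonging to earlier stages. No stage uses data from a later stage. Hence the rounds that reach the fixed stage, and their values of $h$ on arrival, are now deterministic. The storage rule of a stage does not use that stage's own feedback, so its samples are deterministic as well.

For a pilot stage, this fixes all the cores. For a joint stage, it fixes all $o_s,J_s,\Sigma_s$, every value of $V$, and all eligibility decisions. In both cases, the stored output vectors remain independent with their original laws. We apply concentration inequalities under this conditioning.

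**Step 2: pilot estimates.** Fix a pair and a core $A$. Let $H$ be the Hessian of (2) at $\theta^\star_{ij}$, so that $H\succeq\kappa U(A)$. Let
$$Z=\sum_{s\in A}\big(\mathbf 1\{Y_s^i\ne Y_s^j\}-p_{ij}^{(s)}\big)\phi_s .$$
For a unit vector $v$, the sum $v^\top H^{-1/2}Z$ has variance at most $1$. Because $A$ is dense, its terms are bounded by $(\kappa n)^{-1/2}\le\Gamma^{-1/2}$. By (F1) with $x=\Gamma$ and (F2), we have $\|Z\|_{H^{-1}}\le3.5\sqrt\Gamma$ except with probability $e^{-L_\ell}$.

The gradient of the penalty at $\theta_{ij}^\star$ has $H^{-1}$-norm at most $\sqrt\kappa\le1/2$. So the gradient of (2) at $\theta_{ij}^\star$ has $H^{-1}$-norm at most $4\sqrt\Gamma$.

Let $r=24\sqrt\Gamma$. On the ellipsoid $\|\theta-\theta_{ij}^\star\|_H\le r$, density gives $|\phi_s^\top(\theta-\theta_{ij}^\star)|\le\varepsilon\le1$ for all $s\in A$. Since $|\ddot\mu|\le\dot\mu$, the Hessian of (2) is at least $H/e$ on this ellipsoid. On its boundary, (2) therefore exceeds its value at $\theta_{ij}^\star$ by at least $r^2/(2e)-4r\sqrt\Gamma>0$. By convexity the minimizer lies inside, and so
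$$\|\hat\theta_{ij}-\theta_{ij}^\star\|_{U_{ij}}\le24\sqrt{\Gamma/\kappa}=\varepsilon\sqrt n.\tag{8}$$

For an empty core, $Z=0$ and (8) holds surely. By Lemma 3, at most $N_\ell$ nonempty cores occur at level $\ell$, over all pairs. Thus (8) holds for all of them except with probability $N_\ell e^{-L_\ell}$.

When the pilot stage calls Retreat, $\|\Phi_{ij}(x_t)\|_{U_{ij}^{-1}}\le n^{-1/2}$ for all $i<j\le h$. Hence $\hat z_{ij}$ has error at most $\varepsilon$, which proves (a).

**Step 3: decomposing the joint error.** Assume that (8) always holds at level $\ell$. This event is determined by the copies of the stages before the joint stage.

Consider a round $s$ that reaches the joint stage, and an arm $j\le h$. By (3) and (a), each entry of $\Sigma_s-I/k$ is within $3\varepsilon/8$ of the corresponding entry of $\mathbb E[D_sD_s^\top]$. Since $\varepsilon\le1/k^2$,
$$\Sigma_s\succeq\operatorname{Cov}(D_s)+I/(2k).\tag{9}$$
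This proves the last assertion of (b).

Because $|\ddot\mu|\le1/10$, we can write
$$D_s=o_s+J_s\theta^\star+b_s+\eta_s,\qquad \|b_s\|_\infty\le\varepsilon^2/20,\qquad \eta_s=D_s-\mathbb ED_s.$$
Let $P=V^{-1}$. For a vector $y$, put $v_s=\Sigma_s^{-1}J_sPy$. Then $\sum_s\|v_s\|^2_{\Sigma_s}\le\|y\|_P^2$, and
$$y^\top(\tilde\theta-\theta^\star)=y^\top PV_0(\hat\theta-\theta^\star)+\sum_sv_s^\top b_s+\sum_sv_s^\top\eta_s.\tag{10}$$
By (8), $\|\hat\theta-\theta^\star\|_{V_0}\le1$, so the first term has absolute value at most $\|y\|_P$. If the joint sample has size $N$, then Cauchy–Schwarz and (9) bound the second term by $\|y\|_P\sqrt{2k^2N}\,\varepsilon^2/20$.

**Step 4: the noise term.** By (9), the third term of (10) has variance at most $\|y\|_P^2$. Every stored round passed the pilot stage, and the pilot matrices only grow. Therefore
$$J_sPJ_s^\top\preceq J_sV_0^{-1}J_s^\top\preceq\frac{I}{16\alpha n}=\frac{k\varepsilon^2}{16}I.$$
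Together with $\|\eta_s\|\le\sqrt k$ and $\Sigma_s^{-1}\preceq2kI$, this gives $|v_s^\top\eta_s|\le k^2\varepsilon\|y\|_P/2$.

We apply (F1) in two ways.

- For every round $t$ reaching the stage and every pair $i<j\le h$, apply it to $y=\pm J_t^\top\mathbf e_i$ with $x=2\log t+L_\ell$. The total failure probability is at most $2k^2e^{-L_\ell}$.
- The data of the level change at most $N_\ell$ times. After each change, and for each pair $(i,j)$, apply it with $x=\Gamma$ to a net of the vectors $y$ that are supported on block $i$ and have $\|y\|_P=1$. The total failure probability is at most $k^2N_\ell e^{-L_\ell}/2$.

The vector $y=J_t^\top\mathbf e_i$ is supported on block $i$ and has $\|y\|_P=\sigma_{ij}$. Outside the failure events, the better of the two bounds gives
$$\Big|\sum_sv_s^\top\eta_s\Big|\le\Big(2\sqrt{2\beta_{t,\ell}}+\frac{k^2\varepsilon\beta_{t,\ell}}3\Big)\sigma_{ij}.$$

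At a call to Retreat, every eligible pair has $\sigma_{ij}\le\sqrt\tau$. Lemma 3 gives $N\tau\le216Md\Lambda_\ell$. Adding the three terms of (10) and the linearization error of round $t$, we get
$$|\tilde p_{ij}-p_{ij}^{(t)}|\le\sqrt\tau\Big(1+2\sqrt{2\beta_{t,\ell}}+\frac{k^2\varepsilon\beta_{t,\ell}}3\Big)+\frac{\varepsilon^2}{20}\Big(1+k\sqrt{432Md\Lambda_\ell}\Big)\le w_{t,\ell}.$$

The failure probability at level $\ell$ is at most
$$(N_\ell+2k^2+k^2N_\ell/2)\,e^{-L_\ell}\le k^2N_\ell e^{-L_\ell}=\delta2^{-\ell}.$$
Summing over $\ell$ completes the proof. ∎

### B.3 Proof of Theorem 1

Work on the event of Lemma 4. By Lemma 1, $h\ge i_t^\star$ throughout every round. Fix $T$. Call level $\ell$ *sufficient* if

1. $\varepsilon_\ell\le\xi$, or
2. $\varepsilon_\ell\le1/k^2$ and $2w_{T,\ell}<\xi$.

**Step 1: a sufficient level finds the optimal arm.** Suppose a round $t\le T$ completes a sufficient level without being stored. In case 1, Lemmas 1 and 4(a) show that the pilot stage sets $h=i_t^\star$.

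In case 2, put $i=i_t^\star$. For $i\le a<b\le h$, the triangle inequality and CWD give
$$\hat p_{ab}\le p^{(t)}_{ia}+p^{(t)}_{ib}+\varepsilon/4\le(C_a-C_i)+(C_b-C_i)+1/k\le r_a+r_b.$$
With Lemma 4(b), this shows that every pair $(i,j)$ with $i<j\le h$ is eligible. Since $w_{t,\ell}\le w_{T,\ell}$, Lemma 1 shows that the joint stage sets $h=i_t^\star$.

In both cases $h$ cannot change afterwards. So if $\ell$ is sufficient, a mistake in a round $t\le T$ requires that $t<\ell$ or that $t$ is stored at a level at most $\ell$. By Lemma 3, the number of mistakes is at most
$$\ell+\sum_{\ell'\le\ell}N_{\ell'}\le3N_\ell.\tag{11}$$

**Step 2: choosing the level.** Let
$$n^\circ=\min\left\{\frac{M\beta_T}{k\xi^2}+\frac{k^2\bar\beta^2}{\kappa\xi},\ \frac{\bar\beta}{\kappa\xi^2}\right\}.$$
For a large constant $A$, choose $\ell$ with $An^\circ\le n_\ell<2An^\circ$. We have $\log n^\circ=O(\Lambda)$, and $\log k=O(\Lambda)$ because $k\le1+1/\kappa$. Hence there is a universal constant $C'$ such that, with $a=C'\log A$,
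$$\Lambda_\ell\le a\Lambda,\qquad\Gamma_\ell\le a\bar\beta,\qquad\beta_{T,\ell}\le a\beta_T.$$
Put $\iota=576a/A$.

If the second expression attains the minimum in $n^\circ$, then $\varepsilon^2\le\iota\xi^2$. So case 1 holds for large $A$.

If the first expression attains it, then
$$\varepsilon^2\le\frac{\iota\,\xi}{k^2\bar\beta},\qquad \tau\beta_{T,\ell}\le\iota\,\xi^2.$$
Either case 1 holds, or $\varepsilon<\varepsilon^2/\xi\le\iota/(k^2\bar\beta)$. In the latter case, for large $A$ we have $\varepsilon\le1/k^2$ and $k^2\varepsilon\sqrt{\beta_{T,\ell}}\le\iota\sqrt a\le1$. Using $M\le k$ and $d\Lambda\le\bar\beta^2$, we obtain
$$w_{T,\ell}\le\big(5\sqrt\iota+2\iota\sqrt a\big)\xi<\xi/2$$
for a large enough universal $A$. So case 2 holds.

Thus $\ell$ is sufficient, and (11) is $O(k^2d\Lambda n^\circ)$. Since $M=O(\log k)$ and $k\le K_\kappa$, this gives (4). The event of Lemma 4 does not depend on $T$, so the bound holds for all $T$ at once. ∎

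### B.4 Proof of Corollary 1

Under (5), $\Lambda=O(\log(1/\xi))$ and $\log(1/\xi)\le\log(1/\delta)$. Also $K_\kappa^3\bar\beta^2/\kappa=O(\xi^{-3/4})$. So the term $K_\kappa^4\bar\beta^2/(\kappa\xi)$ in (4) is absorbed by the term before it. ∎

## C Proof of Theorem 2

In this appendix the arms have their original labels. We take $\xi_0$ small enough wherever needed.

### C.1 The instances

Put
$$q=\lfloor\min\{K/2,\,1/(32\kappa)\}\rfloor,\qquad\rho=\frac1{8q},\qquad\zeta=8\xi.$$
Then $q\ge1$, $q$ is of order $K_\kappa$, and $\rho\ge4\kappa\ge4\xi^{1/8}$. Set $c_{q+1}=1/4$, and $c_a=\rho$ for every other arm. Let $\Pi=\{(i,j):i\le q<j\le2q\}$. For $\pi=(i,j)\in\Pi$, define
$$\bar p_\pi=C_j-C_i\in[1/4,\,1/2-2\rho],\qquad b_\pi=\mu^{-1}(\bar p_\pi).$$

The unknowns are vectors $\vartheta_\pi\in\mathbb R^{d-1}$ of norm at most $1$. A context is a triple $(\pi,o,y)$ with $\pi\in\Pi$, $|o|\le1$, $y\in\mathbb R^{d-1}$ and $\|y\|\le1/2$. Its *signal* is $u=o+y^\top\vartheta_\pi$, and we put $\Delta=\mu(b_\pi+u)-\bar p_\pi$. All signals below are $O(\xi)$. On this range, $|\Delta|\le\rho/4$ and $\dot\mu(b_\pi+u)\in[1/8,1/4]$.

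Given a context with $\pi=(i,j)$, the outputs are drawn in one of two modes.

- With probability $1-\rho$, the arms $a<i$ output $1$ and the arms $i\le a<j$ output $0$. The arms $a\ge j$ output a common Bernoulli variable with mean $(\bar p_\pi-\rho/2)/(1-\rho)$.
- With probability $\rho$, all arms other than $j$ output independent fair bits. Arm $j$ outputs $Y^i$, flipped independently with probability $1/2+\Delta/\rho$.

Then $p_{ij}=\mu(b_\pi+u)$. For every other pair, the disagreement probability does not depend on $u$. It is determined by the groups $G_1=[1,i)$, $G_2=[i,j)$ and $G_3=[j,K]$:

| Location of the two arms | Disagreement probability |
|---|---|
| same group | $\rho/2$ |
| $G_1$ and $G_2$ | $1-\rho/2$ |
| $G_2$ and $G_3$ | $\bar p_\pi$ |
| $G_1$ and $G_3$ | $1-\bar p_\pi$ |

**Assumption 1 holds.** All these probabilities satisfy $p(1-p)\ge\rho/4\ge\kappa$. Set $\vartheta_{ab}=0$ for $(a,b)\notin\Pi$, and $\theta_{ab}^\star=(S/2,\vartheta_{ab})$ for every pair. At the context $(\pi,o,y)$, define
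$$\Phi_{ab}=\begin{cases}(2(b_\pi+o)/S,\ y)&\text{if }(a,b)=\pi,\\ (2\mu^{-1}(p_{ab})/S,\ 0)&\text{if }(a,b)\in\Pi\setminus\{\pi\},\\ (2\mu^{-1}(p_{ab})/S,\ y)&\text{if }(a,b)\notin\Pi.\end{cases}$$
These maps do not depend on the unknowns. Their norms are at most $1$, because $S\ge4\log(1/\kappa)$.

**Low and high contexts.** Call a context *low* if $u\le-\zeta$ and *high* if $u\ge\zeta$. Call a play *deep* if $I_t\ge j$, and *shallow* otherwise.

At a low context, $\Delta\le-\xi$, and we set $Y=Y^i$. The excess loss of arm $a$ over arm $i$ is $p_{ai}+C_a-C_i$. This is positive for $a\ne i$, and at least $1/4$ for $a\ge j$. The CWD margin is $-\Delta\ge\xi$ against arm $j$, and at least $\rho/2\ge\xi$ against the other arms after $i$.

At a high context, $\Delta\ge\xi$, and we set $Y=Y^j$. The excess loss over arm $j$ is $\Delta$ for arm $i$, and at least $\rho$ for every other arm $a\ne j$. The CWD margin is at least $\rho/2$.

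So any sequence of low and high contexts is a valid instance. A deep play at a low context costs at least $1/4$, and a shallow play at a high context costs at least $\xi$.

**Information in one round.** For the analysis, we add the mode to every observation, and all $K$ outputs to every deep observation. The law of a shallow observation does not depend on $u$. Let $P_u$ be the law of a deep observation. The flip probability lies in $[1/4,3/4]$, so the chi-square bound on KL divergence gives
$$\mathrm{KL}(P_u\|P_{u'})\le\rho\cdot\frac{16}3\cdot\frac{(\Delta-\Delta')^2}{\rho^2}\le\frac{(u-u')^2}\rho.\tag{12}$$
As a function of $u$, the likelihood of an observation is either constant or proportional to $f(u)=1/2\pm\Delta/\rho$. This function is log-concave, because $\rho\le1/8\le\dot\mu$ gives
$$f|f''|\le\dot\mu/\rho\le(\dot\mu/\rho)^2=(f')^2.$$

**The capped policy.** Suppose a policy satisfies $\mathbb P\{\mathfrak R_T>R\}\le\delta$ on all the instances in question, where $R$ is the threshold in (a) or (b). By (5), we may assume $1\le R\le\xi^{-5/2}$. Put
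$$B=\lfloor4R\rfloor+1,\qquad n=\lceil\xi^{-4}\rceil,\qquad m_0=\lfloor\tfrac14\log_4(1/\xi)\rfloor,\qquad s_m=4^m\sqrt\xi\quad(1\le m\le m_0).$$
Then $B\le 5R$, $B/4>R$, $(n-B)\xi>R$ and $s_m\le\xi^{1/4}$.

The *capped policy* follows the given policy until it has made $B$ deep plays, and plays arm $1$ afterwards. Probabilities and expectations below refer to the capped policy.

A *block* consists of $n$ repetitions of one context. Each sequence of blocks below has length at most $T$. It is padded to length $T$ by repeating its last context.

### C.2 The term $\log(1/\delta)$

The base instance has $\vartheta_\pi=0$ for all $\pi$. It has one block with context $(\pi,-2\zeta,s_m\mathbf e_r)$ for each $\pi\in\Pi$, $r\le d-1$ and $m\le m_0$. The blocks are ordered by increasing $m$. All contexts are low. Let $N_{\pi,r,m}$ be the number of deep plays in block $(\pi,r,m)$, and let $\mathbb E_0$ denote expectation in this instance.

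For each $(\pi,r,m)$, form an alternative instance by setting $\vartheta_\pi=4\zeta\mathbf e_r/s_m$ and ending the sequence with block $(\pi,r,m)$. For $m'\le m$, the signal in block $(\pi,r,m')$ rises by $4\zeta\cdot4^{m'-m}$. No other signal changes. Thus the final block is high, and all earlier blocks are low.

Let $E$ be the event that $B$ deep plays have been made by the end of block $(\pi,r,m)$. In the base instance, $E$ forces the original policy to have regret above $R$. In the alternative, $E^c$ does so. Each of these events therefore has probability at most $\delta$ in its instance. By (F4), the chain rule and (12),
$$\log\frac1{4\delta}\le\frac{16\zeta^2}\rho\sum_{m'\le m}16^{m'-m}\,\mathbb E_0N_{\pi,r,m'}.$$
Sum over the $q^2(d-1)m_0$ triples, and use $\sum N_{\pi,r,m}\le B$. For a universal constant $c'>0$, we obtain
$$B\ge c'\,\frac{q\,d\log(1/\xi)\log(1/\delta)}{\xi^2}.\tag{13}$$

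### C.3 The term $\min\{d,\log T\}$

Let $D=\min\{d,\log T\}$, and let $A$ be a large universal constant. If $D<A\log(1/\xi)$, then $D<A\log(1/\delta)$. In that case (13) contradicts $B\le5R$ for small $c$, which proves (a).

Assume now that $D\ge A\log(1/\xi)$. Put $Q=\lceil\exp(D/10^5)\rceil$. For large $A$, we have $(4B)^2\le Q\le\sqrt T$.

**The base experiment.** Let $\nu$ be the law $\mathcal N(0,I/(d-1))$ on $\mathbb R^{d-1}$, conditioned on the ball of radius $2$. Draw independent vectors $g_{\pi,m}\sim\nu$, and set
$$\vartheta_\pi=16\zeta\sum_{m\le m_0}g_{\pi,m}/s_m.$$
The sequence has one phase for each $(\pi,m)$, ordered by increasing $m$. Each phase has $Q$ blocks. Each block of phase $(\pi,m)$ has its own independent *direction* $v\sim\nu$, and its context is $(\pi,o,y)$ with
$$y=s_mv,\qquad o=-2\zeta-16\zeta\sum_{m'<m}4^{m-m'}v^\top g_{\pi,m'}.$$
The required bounds on $\vartheta_\pi$, $y$ and $o$ hold for small $\xi$. The signal is
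$$u=-2\zeta+16\zeta\sum_{m'\ge m}4^{m-m'}v^\top g_{\pi,m'},\tag{14}$$
which is always $O(\xi)$. The observation laws are thus well defined even when a context is neither low nor high. Let $N_{\pi,m}$ be the number of deep plays in phase $(\pi,m)$, and write $\mathbb P_0$ and $\mathbb E_0$ for this experiment.

**The planted experiment.** Fix $(\pi,m)$, and write $g=g_{\pi,m}$. There are at most $B$ deep plays. So this phase has a block for which the event
$$E=\{\text{a deep play occurs in the block}\}$$
satisfies $\mathbb P_0(E)\le B/Q$. In the planted experiment $\mathbb P_1$, the direction of this block is replaced by $g$, and the sequence ends with this block.

Consider the following three conditions.

- Every earlier direction $v$, in a phase $(\pi',m')$, has $|v^\top g_{\pi',m''}|\le1/32$ for all $m''$.
- We have $|g^\top g_{\pi,m''}|\le1/32$ for all $m''>m$.
- We have $\|g\|^2\ge1/4$.

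By (14), they imply that all earlier blocks are low and the planted block is high.

The event on which $\nu$ is conditioned has probability at least $3/4$. Hence two independent draws from $\nu$ have inner product larger than $1/32$ in absolute value with probability at most $3e^{-(d-1)/8192}$. By Chebyshev's inequality, $\mathbb P\{\|g\|^2<1/4\}=O(1/d)$. The three conditions therefore fail with total probability at most
$$3q^2m_0^2(Q+1)e^{-(d-1)/8192}+O(1/d)\le1/4,$$
where we used $d\ge D\ge A\log(1/\xi)$.

When the conditions hold, the instance is valid, and the original policy has regret at most $R$ with probability at least $1-\delta$. On that event it makes fewer than $B$ deep plays before the planted block, and at least one inside it. Thus $\mathbb P_1(E)\ge1/2$.

**The learner must have information about $g$.** Let $\mathcal G$ be the collection of all vectors $g_{\pi',m'}$ other than $g$. Let $\mathcal H$ be the history before the chosen block, including the policy's random seed. The law of $(g,\mathcal G,\mathcal H)$ is the same in both experiments. The direction $v$ of the block is an independent draw from $\nu$ under $\mathbb P_0$, and equals $g$ under $\mathbb P_1$. So the KL divergence of the $\mathbb P_1$-law of $(\mathcal G,\mathcal H,v)$ from its $\mathbb P_0$-law is the mutual information $I(g;\mathcal G,\mathcal H)=I(g;\mathcal H\mid\mathcal G)$.

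The context of the block is a function of $(\mathcal G,v)$. Until the first deep play in the block, the law of the observations does not depend on the signal. Hence the conditional probability of $E$ given $(\mathcal G,\mathcal H,v)$ is the same function in both experiments. By data processing and (F4),
$$I(g;\mathcal H\mid\mathcal G)\ge\tfrac12\log(Q/B)-\log2\ge\tfrac14\log Q.\tag{15}$$

**Each deep play gives little information.** The contexts before the chosen block are functions of $\mathcal G$ and of directions independent of $g$. They therefore add no information about $g$. Only deep observations in the phases $(\pi,m')$ with $m'\le m$ do so. By (14), the signal in such a round is affine in $g$, with a gradient of norm at most $32\zeta\cdot4^{m'-m}$.

Condition on $\mathcal G$, the past, and the current context. The posterior of $g$ is $\nu$ multiplied by log-concave likelihoods. By (F5), its covariance is at most $I/(d-1)$. Let $g'$ be an independent draw from this posterior. By convexity of KL divergence and (12), the information in the next deep observation is at most
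$$\mathbb E\,\mathrm{KL}(P_{u(g)}\|P_{u(g')})\le\frac{2\operatorname{Var}(u)}\rho\le\frac{2048\,\zeta^2\,16^{m'-m}}{\rho\,(d-1)}.$$
The chain rule and (15) now give
$$\tfrac14\log Q\le\frac{2048\,\zeta^2}{\rho\,(d-1)}\sum_{m'\le m}16^{m'-m}\,\mathbb E_0N_{\pi,m'}.$$
Sum over the $q^2m_0$ phases, and use $\sum N_{\pi,m}\le B$. For a universal constant $c''>0$, we obtain
$$B\ge c''\,\frac{q\,d\log(1/\xi)\,D}{\xi^2}.$$
Together with (13), this contradicts $B\le5c\,\mathcal R_T^\star$ when $c$ is small. This proves (a).

### C.4 IID contexts

Draw the contexts independently and uniformly from
$$\{(\pi,-2\zeta,\pm\mathbf e_r/2):\ \pi\in\Pi,\ r\le d-1\}.$$
By sign symmetry, the second-moment matrix of every feature map is diagonal. Its diagonal entries are positive, so $\lambda_\Sigma>0$.

The base instance has $\vartheta_\pi=0$ for all $\pi$, so every context is low. The alternative $(\pi,r)$ has $\vartheta_\pi=8\zeta\mathbf e_r$. It changes the signals of two contexts, to $2\zeta$ and $-6\zeta$, so it is also valid. The expected number of occurrences of its high context is at least $\xi^{-9}$. By a Chernoff bound and (5), this context occurs at least $n$ times with probability at least $1-\delta$.

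Let $E$ be the event that $B$ deep plays are made by round $T$. As in Section C.2, $E$ has probability at most $\delta$ in the base instance, and $E^c$ has probability at most $2\delta$ in the alternative. Let $N_{\pi,r}$ count the deep plays at the two changed contexts. By (F4) and (12),
$$\log\frac1{6\delta}\le\frac{16\zeta^2}\rho\,\mathbb E_0N_{\pi,r}.$$
Summing over $(\pi,r)$ shows that $B$ is at least a universal constant times $qd\log(1/\delta)/\xi^2$. For small $c$ this contradicts $B\le5R$, which proves (b). ∎
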